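# SIEVE: Polynomial-Time Additive Segmentation on Any Design with Slightly Perturbed Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

We present SIEVE, a polynomial-time framework for fitting piecewise constant additive models that makes no assumption on how the features are correlated. Consider $n$ rows, $p$ features, $k$ jumps of bounded height, and Gaussian noise of known variance $\sigma^2$. The design and the model are arbitrary, except that each jump of height $a$ is moved independently and uniformly within a window of $\mathrm{poly}(k,p,\log n)\,\sigma^2/a^2$ ranks. With probability at least $0.99$, SIEVE selects at most $k$ knots per feature and places one within $O(\sigma^2\log n/a^2)$ ranks of every jump. Its in-sample error is $O(\sigma^2k(p+\log n)/n)$. The polynomial has large degree, but windows nearly linear in $kp$ already give error $\mathrm{poly}(k,p,\log n)\,\sigma^2/n$ with more knots. Without the perturbation, no polynomial-time method with $k$ knots per feature reaches error $\mathrm{poly}(k,p)\,n^{-\varepsilon}$ for any $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With it, the fused LASSO additive model can still have error of order $n^{-2/3}$.

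## 1 Introduction

Additive models predict with a sum of univariate shape functions, so a practitioner can audit them one feature at a time. Piecewise constant additive models (PCAMs) are especially useful because their jumps expose thresholds in the data, such as the values at which a clinical treatment begins [1]. Explainable boosting machines [2] fit PCAMs by cyclic boosting. The FAST framework of Liu and Mazumder [3] fits them much faster by minimizing a fused LASSO objective.

Liu and Mazumder also identify a threat to these models. In their case study, adding correlated features makes a real discontinuity hard to see in a boosted model, and they note that an adversary could do this on purpose. FAST resists the attack in their experiment. This raises a general question: can an efficient method find all the jumps, and predict nearly as well as if it knew them, however the features are correlated?

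The obstacle is computational. Exhaustive search over $k$ knots has error $O(\sigma^2k\log(np)/n)$ on every design [4], but it takes time $(np)^{O(k)}$. The fused LASSO is efficient but can lose a polynomial factor. For example, take two identical features with opposite unit jumps, $n^{1/3}$ ranks apart. Exhaustive search has error $O(\log n/n)$, while FAST has error at least of order $n^{-2/3}$ for every value of its tuning parameter (§5.1).

We show that this obstacle disappears on every design once the knots are slightly perturbed. Our positive results concern in-sample error under Gaussian noise, with $k$, $\sigma$ and a bound on the heights known.

**Main Contributions**

- We introduce SIEVE. Suppose each jump of height $a$ is perturbed by $\mathrm{poly}(k,p,\log n)\sigma^2/a^2$ ranks. Then SIEVE locates all jumps with at most $k$ knots per feature and has error $O(\sigma^2k(p+\log n)/n)$ (Theorem 1). For $p=O(\log n)$, this matches the bound for exhaustive search up to a constant.
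- We prove an oracle inequality for perturbations of only $O(kp\log^3n)\,\sigma^2/a^2$ ranks. It allows smooth trends and misspecification, at the cost of polynomial factors in $k$, $p$ and $\log n$ (Theorem 2).
- We show that Theorem 1 fails by nearly a factor of $n$ without the perturbation, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

After discussing the model and earlier work, we state our guarantees (§2) and describe the two stages of SIEVE (§3, §4). Lower bounds follow in §5. All proofs are in the appendix.

### 1.1 Why Perturbed Knots?

We follow the smoothed analysis of Spielman and Teng [5]. An adversary chooses the design, the features that carry jumps, the heights, and a short window for each knot. Only the position inside the window is random.

For fixed $k$, $p$ and heights, the windows contain $\mathrm{polylog}(n)$ of the $n$ ranks. They may overlap or coincide, and the adversary may build the design around them.

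The unit $\sigma^2/a^2$ is the resolution at which a single jump can be located, even with one feature. Windows much shorter than $\sigma^2/(k^2a^2)$ barely change the law of the response, so they cannot help any algorithm. Our windows exceed this length by a factor $\mathrm{poly}(k,p,\log n)$.

### 1.2 Existing Segmentation Algorithms

With one feature, dynamic programming gives near-parametric rates [6]. With several, the fused LASSO additive model [7], whose objective FAST minimizes, attains $n^{-2/3}$ for fixed $p$ under weak assumptions [8]. Methods based on rectangular partitions [9] pay for the number of rectangles, which can be $(1+k/p)^p$ for a PCAM. Fast rates from general sparse regression require restricted eigenvalues [10] or other structure in the design [11, 12]. For unrestricted sparse regression, finding accurate sparse solutions is hard [13, 14].

The closest work is by Chandrasekaran, Meka and Stavropoulos [15]. They allow any design matrix, draw the support uniformly from all columns, and obtain error of order $n^{-1/2}$ in polynomial time. They ask whether the fast rate is attainable and whether much less randomness suffices. We obtain both for the step functions of an additive model, with polynomial dependence on $p$. Their preconditioner may fail on a small fraction of supports, and all of our windows could lie in that fraction, so a different method is needed.

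We borrow several tools:

- residual sums over dyadic intervals [16];
- repeated halving guided by leverage scores [17];
- splitting of Gaussian data by added noise [18];
- greedy selection by normalized correlation [19].

Our control of adaptivity is modeled on individual privacy accounting [20, 21].

## 2 SIEVE Framework

### 2.1 Estimation Problem

Each feature $j\in[p]$ ranks the $n$ rows, with ties broken in a fixed way. The $p$ rankings are arbitrary. The *step* $s_{j,t}\in\{0,1\}^n$ with *knot* $t$ indicates the rows whose rank in feature $j$ is at least $t$. We observe
$$
y\sim N(\mu,\sigma^2\mathrm{Id}),\qquad \mu=g+\sum_{i=1}^k a_i\,s_{j_i,t_i},\qquad 0<|a_i|\le A\sigma. \tag{1}
$$
The vector $g$, the heights $a_i$ and the features $j_i$ are fixed and unknown. The knots $t_i$ are independent of each other and of the noise. Knot $t_i$ is uniform on a fixed, unknown window $W_i\subseteq[n]$ of $w_i$ consecutive ranks.

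The algorithm receives $k$, $\sigma$, $A\ge1$ and a failure probability $\delta\in(0,1)$. Probabilities are over the knots, the noise and the algorithm. Norms are Euclidean, and $C$ denotes an absolute constant. Running time counts real operations and random draws.

### 2.2 Guarantees

**Theorem 1.** *There is a fixed polynomial $\Gamma=\Gamma(k,p,\log n,1/\delta,A)$ with the following property. In model (1), suppose that $g$ is constant and that $w_i\ge\Gamma\sigma^2/a_i^2$ for all $i$. On every design, Algorithm 2 runs in time $\mathrm{poly}(n,p)$ and fits a PCAM $\hat\mu$ on at most $k$ selected knots per feature. With probability at least $1-\delta$:*

*(a) for every $i$, some selected knot $\hat t_i$ on feature $j_i$ satisfies $|\hat t_i-t_i|\le C\sigma^2\log n/a_i^2$;*

*(b) $\displaystyle \frac1n\|\hat\mu-\mu\|^2\le \frac{C\sigma^2k(p+\log n)}{n}$.*

Since $w_i\le n$, the hypothesis includes the condition $|a_i|\ge\sigma\sqrt{\Gamma/n}$. The next result uses much shorter windows and allows any $g$. In particular, $g$ may absorb smaller jumps.

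**Theorem 2.** *Let $U_0\subseteq\mathbb R^n$ be a known subspace of dimension $d$, and let $\varepsilon_0=\operatorname{dist}(g,U_0)$, which need not be known. In model (1), suppose that*
$$
w_i\ge \frac{Ckp\log^3n}{\delta}\cdot\frac{A^2\sigma^2}{a_i^2}\qquad\text{for all } i.
$$
*On every design, Algorithm 1 followed by least squares runs in time $\mathrm{poly}(n,p)$ and satisfies, with probability at least $1-\delta$,*
$$
\|\hat\mu-\mu\|^2\le C\Big(\sigma^2d+\frac{kp^3\log^6n}{\delta}\,\varepsilon_0^2+\frac{k^4p^4\log^9n}{\delta^2}\,A^2\sigma^2\Big).
$$

For example, suppose that the features lie in $[0,1]$ and that $g$ is additive, with components in a fixed $\alpha$-Hölder ball. Let $U_0$ consist of additive piecewise polynomials with $h$ pieces per feature. Then $d=O(ph)$ and $\varepsilon_0^2=O(np^2h^{-2\alpha})$. For fixed $\sigma$, $A$ and $\delta$, taking $h\approx n^{1/(2\alpha+1)}$ gives mean squared error $n^{-2\alpha/(2\alpha+1)}$ up to a factor $\mathrm{poly}(k,p,\log n)$. The jumps therefore do not change the exponent of the smooth rate.

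## 3 Bin Elimination Procedure

SIEVE starts from the saturated model and removes possible knot locations. The true knots are then always close to knots in the current model, so the residual never contains much signal.

### 3.1 Bins and Leverage

We assume that $n$ is a power of two. Otherwise, add dummy rows at the bottom of every ranking, extend $g$ and $U_0$ by zeros, and simulate pure noise on these rows.

We can also turn $y$ into $r$ independent *copies* with law $N(\mu,r\sigma^2\mathrm{Id})$. To do so, draw independent $z_1,\dots,z_r\sim N(0,r\sigma^2\mathrm{Id})$ and form $y+z_h-\bar z$ for $h\le r$.

A *bin* is a feature together with a dyadic interval of its ranks. For a bin $I$, let $1_I$ indicate its rows, let $v_I$ be the restriction of $v$ to those rows, and let $s_I$ be the step at its first rank. Put
$$
L=10+\lceil\log_2(npk/\delta)\rceil,\qquad \Omega=pL.
$$
The window conditions force $kp/\delta\le n$, so $L=O(\log n)$. There are fewer than $2np$ bins, and each row lies in at most $\Omega$ of them.

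For an orthogonal projection $P$, define the *leverage* $\operatorname{lev}(I)=\sum_{u\in I}P_{uu}$, where $u$ runs over the rows of $I$. Summing over all bins gives
$$
\sum_I\|v_I\|^2\le\Omega\|v\|^2,\qquad \sum_I\operatorname{lev}(I)\le\Omega\operatorname{rank}P. \tag{2}
$$

### 3.2 Elimination Rule

Suppose that we regress $y$ on one step from each bin in a list. By (2), most listed bins have leverage at most $4\Omega$, whatever the design. The model has few degrees of freedom inside such a bin, so it can conceal a jump there at only a few positions. A randomly placed jump will almost always show in the residual.

This reasoning needs the position to remain random given the current list, but the list was computed from $y$. We therefore record, for each bin, how much a jump in that bin could have affected the tests that fired. We call this its *exposure* $\chi$. A bin whose exposure exceeds a budget is kept permanently. For the other bins, we prove that the history reveals little about the position.

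### 3.3 Elimination Algorithm

Let $\nu\ge\max_i|a_i|$ be the noise level of the input. We can always raise the noise level by adding noise. Write $\lceil x\rceil_2$ for the least power of two that is at least $x$, and set
$$
\theta=2L\nu,\quad m=\lceil 40000\,k\Omega/\delta\rceil_2,\quad \Lambda=2^{13}mL^2,\quad E=\Lambda\nu^2,\quad \gamma=\frac1{L^2\Lambda}.
$$

> **Algorithm 1: Bin elimination**
>
> **Input:** a vector with law $N(\mu,\nu^2\mathrm{Id})$, and $U_0$.
>
> Make $L$ copies $y^1,\dots,y^L$. Let $\mathcal C$ contain all bins, and set $\chi\equiv0$. For $r=1,\dots,L$:
>
> 1. Let $P$ project onto $U_0+\operatorname{span}\{s_I:I\in\mathcal C\}$, and put $Q=\mathrm{Id}-P$.
> 2. For every bin $J$, listed or not, compute $T_J=|\langle1_J,Qy^r\rangle|/\sqrt{|J|}$. Draw a fresh standard logistic variable $\xi_J$. Call $J$ *loud* if $T_J+\nu\xi_J\ge3\theta$.
> 3. For every bin $I$, add $\sum_{J\text{ loud}}\|(Q1_J)_I\|^2/|J|$ to $\chi(I)$.
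> 4. Remove from $\mathcal C$ every $I$ with $\operatorname{lev}(I)\le4\Omega$ and $\chi(I)\le\gamma$.
>
> **Output:** $\mathcal C$.

#### 3.3.1 Analysis

The *home bin* $I_i$ of jump $i$ is the bin of feature $j_i$ that contains $t_i$ and satisfies $E/2\le a_i^2|I_i|<E$.

**Proposition 1.** *Suppose that $w_i\ge E/a_i^2$ for all $i$. With probability at least $1-\delta/8$, the output of Algorithm 1 contains every home bin and*
$$
|\mathcal C|\le 1+d+p^2L^3\Lambda\big(\varepsilon_0^2/\nu^2+k^2\Lambda\big).
$$

We prove Proposition 1 and Theorem 2 in Appendix A.

### 3.4 Discussion

The procedure never has to decide which of several correlated features is responsible for a large residual. It keeps every bin that could be responsible, and (2) shows that there are few such bins. This is why no eigenvalue condition appears.

## 4 Knot-Sparse SIEVE

The list from Algorithm 1 has polynomial length. We now reduce it to $k$ knots per feature. In this section $U_0$ is spanned by the intercept.

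### 4.1 Greedy Knot Selection

We run Algorithm 1 with so much added noise that its output is nearly independent of the finest details of the knots. We then divide each surviving bin into many cells and regress out the cell boundaries. With high probability, no candidate step is then appreciably correlated with two different jumps, so greedy selection isolates the jumps one at a time.

The parameters are defined in the following order:
$$
\zeta=4\sigma\sqrt L,\quad \Theta=100A\zeta,\quad M=2+k^2p^2L^3\Lambda^2,\quad \rho=\lceil100k^2\Lambda/\delta^2\rceil_2,
$$
$$
K=\lceil5000kM\rho/\delta\rceil_2,\quad E'=2K\Theta^2,\quad q=\lceil16k^2KE'^2/\zeta^4\rceil_2,
$$
$$
R=\lceil20k^2\Omega q^3\rho/\delta\rceil_2,\quad \nu^2=RE'/\Lambda .
$$
Thus $E=RE'$, and $\nu\ge2A\sigma$ because $R\ge\rho\ge\Lambda$. We take $\Gamma$ to be a polynomial upper bound on $E/\sigma^2$.

> **Algorithm 2: Knot-sparse SIEVE**
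>
> 1. Make three copies of $y$. Raise the noise level of the first to $\nu$ and run Algorithm 1 on it.
> 2. Split each output bin of length at least $R$ into $R$ equal bins, called *cells*. Let $Q$ project onto the orthogonal complement of $U=U_0+\operatorname{span}\{s_B:B\text{ a cell}\}$.
> 3. Call $x=(j,t)$ *admissible* if $\|Qs_x\|^2\ge|B|/K$ for some cell $B$ of feature $j$ that contains $t$. For such $x$, put $v_x=Qs_x/\|Qs_x\|$, and let $c_x$ be the inner product of $v_x$ with the second copy. Initially every admissible $x$ is active.
> 4. Repeat $k$ times, stopping if nothing is active:
>    - Pick the active $\hat x$ with the largest $|c_{\hat x}|$.
>    - On each feature $j$, select the admissible $(j,t)$, active or not, that maximizes $|\langle v_{j,t},v_{\hat x}\rangle|$, if there is one.
>    - Deactivate every $x$ with $|c_{\hat x}\langle v_x,v_{\hat x}\rangle|\ge\Theta/2$.
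>
> **Output:** the least squares fit of the third copy on the intercept and the selected steps.

The following fact turns a good match of residuals into an accurate knot. Fix a feature, an integer $\ell\ge1$, and a subspace $U$ of dimension at most $D$, where $D\ge1$. Call a rank $t$ *$\ell$-ambiguous* if $t\le\ell$, or $t>n-\ell$, or
$$
\operatorname{dist}(s_t-c\,s_{t'},U)^2\le\ell/4\quad\text{for some }c\in\mathbb R\text{ and some }t'\text{ with }|t'-t|\ge\ell.
$$
Here both steps belong to the fixed feature.

**Proposition 2.** *At most $14D\ell$ ranks are $\ell$-ambiguous.*

We prove Proposition 2 and Theorem 1 in Appendix B.

### 4.2 Discussion

Selecting one knot on every feature accounts for the term $kp$ in Theorem 1. Some such redundancy is necessary for part (a), because the data cannot distinguish duplicated features. For the same reason, we make no claim about how the fitted height is divided among near-duplicates.

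We have not optimized $\Gamma$, whose degree in $k$ is about 90. Theorem 1 is a complexity result, and its parameters are not meant for practical use.

## 5 PCAMs and Feature Correlations

### 5.1 Limits of the Fused LASSO

Let $\hat\mu_\lambda$ be the fit that minimizes the feature-dense FAST objective. This objective is half the residual sum of squares plus $\lambda$ times the total variation of the shape functions. The next example is an additive form of the known weakness of this penalty at nearby change points [22].

**Proposition 3.** *Let $\sigma=1$ and take two identical features. Let $\mu=s_{1,t_1}-s_{2,t_2}$, with $t_1\ge n/3$ and $n^{1/3}\le t_2-t_1\le2n^{1/3}$. There is an absolute $c>0$ such that*
$$
\inf_{\lambda\ge0}\frac1n\|\hat\mu_\lambda-\mu\|^2\ge c\,n^{-2/3}
$$
*with probability tending to one, uniformly over such knots.*

These conditions leave room for windows of order $n^{1/3}$ ranks. On the same instances, SIEVE has error $O(\log n/n)$.

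### 5.2 Unperturbed Knots

**Theorem 3.** *Fix $b,\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has the following guarantee. For every design and every sum $\mu$ of $k$ steps with heights $\pm1$, given $k$ and $y\sim N(\mu,\mathrm{Id})$ to polynomial precision, it returns with probability at least $2/3$ a PCAM with at most $k$ knots per feature and*
$$
\frac1n\|\hat\mu-\mu\|^2\le(kp)^b\,n^{-\varepsilon}.
$$

Both results are proved in Appendix C. Theorem 3 restricts the number of knots in the output. We do not know whether error $\mathrm{poly}(k,p,\log n)/n$ is achievable in the worst case without that restriction.

**Conclusion:** An adversary who knows the knots exactly can design features that make parsimonious additive segmentation intractable. An adversary who knows them only to within a factor $\mathrm{poly}(k,p,\log n)$ of the statistical resolution cannot. In that case, under model (1), SIEVE locates every discontinuity in polynomial time, whichever features are added.

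## Appendix A. Bin Elimination

### A.1 Proof of Proposition 1

Write $z^r=y^r-\mu$. Let $\mathcal G$ be the event that, in every round $r$ and for every bin $J$,
$$
|\langle1_J,Qz^r\rangle|\le\theta\sqrt{|J|}\qquad\text{and}\qquad|\nu\xi_J|\le\theta.
$$
The projection in round $r$ is independent of $z^r\sim N(0,L\nu^2\mathrm{Id})$. Each inequality therefore fails with probability at most $2e^{-2L}$, and $\Pr(\mathcal G^c)\le8npLe^{-2L}\le\delta/128$.

For Steps 1–3, fix a jump $i$, the other knots, and $z^1,\dots,z^L$. Fix a bin $I$ of feature $j_i$ with the length of a home bin, and regard $t=t_i\in I$ as a parameter. Write $T_J(t)$ for the resulting statistics.

Divide $I$ into $m$ equal bins, called *blocks*, of length $b$. By the definition of a home bin, $a_i^2b\ge2^{10}\theta^2$. In particular $b\ge1$.

**Step 1: few positions can hide.** Fix a round and a projection $P$ with $\operatorname{lev}(I)\le4\Omega$. Say that $t\in I$ *hides* if every block $B$ satisfies
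$$
\|(Q1_B)_I\|^2\le\gamma b\qquad\text{or}\qquad T_B(t)<4\theta. \tag{3}
$$
The first alternative does not depend on $t$.

Suppose that $t<t'$ both hide. Put $G=[t,t')$, so that $s_{j_i,t}-s_{j_i,t'}=1_G$. For a block satisfying the first alternative,
$$
|\langle1_B,Q1_G\rangle|\le\sqrt{\gamma b\cdot mb}\le b/4.
$$
For any other block, subtracting the two residual sums gives
$$
|\langle1_B,Q1_G\rangle|\le8\theta\sqrt b/|a_i|\le b/4.
$$
All but at most $2b$ rows of $G$ lie in blocks contained in $G$. Hence, if $|G|\ge32b$,
$$
\|Q1_G\|^2=\langle1_G,Q1_G\rangle\le|G|/4+\sqrt{2b|G|}\le|G|/2.
$$
It follows that $\sum_{u\in G}P_{uu}\ge\langle1_G,P1_G\rangle/|G|\ge1/2$.

So $I$ contains at most $8\Omega$ disjoint intervals $G$ of this kind. Scanning from left to right, we can cover the hiding positions by $8\Omega+1$ intervals of length $32b$. Their fraction in $I$ is at most
$$
384\,\Omega/m\le\phi:=\delta/(100k). \tag{4}
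$$

**Step 2: a history with low exposure reveals little.** A *history* $\pi$ records which bins were loud in each of some initial rounds. It determines the lists, projections and exposures. Given the history, the next round's outcomes are independent, and $J$ is loud with odds
$$
o_J(t)=\exp\big((T_J(t)-3\theta)/\nu\big).
$$
Let $\mathbb P_t$ be the law of this process. Let $\mathbb P_*$ be the law obtained by using the odds $o_J=\min_{t\in I}o_J(t)$ after every history. This law does not depend on $t$.

Put $\Delta_J=\log(o_J(t)/o_J)\ge0$. Moving $t$ within $I$ changes $y^r$ by a vector supported on $I$ with squared norm at most $E=\Lambda\nu^2$. Therefore
$$
\Delta_J^2\le\Lambda\,\|(Q1_J)_I\|^2/|J|. \tag{5}
$$

Consider one test and drop the subscript. Its probabilities of being loud under the two laws are $h=oe^\Delta/(1+oe^\Delta)$ and $h_*=o/(1+o)$. We claim that
$$
\frac{h^L}{h_*^{L-1}}e^{-L^2\Delta^2/2}+\frac{(1-h)^L}{(1-h_*)^{L-1}}
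=\frac{(1+o)^{L-1}\big(1+oe^{L\Delta-L^2\Delta^2/2}\big)}{(1+oe^\Delta)^L}\le1. \tag{6}
$$
Indeed, $e^{u-u^2/2}\le1+u$ for $u\ge0$. Together with the AM–GM inequality, this bounds the numerator by
$$
(1+o)^{L-1}(1+o+oL\Delta)\le(1+o+o\Delta)^L\le(1+oe^\Delta)^L.
$$

Let $\mathcal H$ be the set of histories that end just before the first round in which $\operatorname{lev}(I)\le4\Omega$, and that have $\chi(I)\le\gamma$ at that time. No member of $\mathcal H$ is a prefix of another. Applying (6) successively along the tree of outcomes gives
$$
\sum_{\pi\in\mathcal H}\frac{\mathbb P_t(\pi)^L}{\mathbb P_*(\pi)^{L-1}}\exp\Big(-\frac{L^2}2\sum_{\text{loud tests in }\pi}\Delta_J^2\Big)\le1.
$$
By (5), the inner sum is at most $\Lambda\gamma=L^{-2}$. Hence, for every $t\in I$,
$$
\sum_{\pi\in\mathcal H}\mathbb P_*(\pi)\Big(\frac{\mathbb P_t(\pi)}{\mathbb P_*(\pi)}\Big)^L\le e^{1/2}. \tag{7}
$$

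**Step 3: home bins survive.** Exposure never decreases. So $I$ can be removed only in the first round in which its leverage is at most $4\Omega$.

Suppose that it is removed and that $\mathcal G$ holds. Then the preceding history lies in $\mathcal H$. Moreover, $t$ hides in that round, since a block violating (3) would be loud and would raise $\chi(I)$ above $\gamma$. Hölder's inequality, (4) and (7) give
$$
\frac1{|I|}\sum_{t\in I}\sum_{\pi\in\mathcal H}\mathbb P_t(\pi)\,\mathbf 1\{t\text{ hides after }\pi\}\le e^{1/(2L)}\phi^{1-1/L}\le3\phi,
$$
where we used $\phi\ge2^{-L}$.

Since $w_i\ge|I|$, the window $W_i$ meets at most $3w_i/|I|$ bins of this length. We now average over $t_i$ and over the quantities that were fixed. The probability that $\mathcal G$ holds and $I_i$ is removed is at most $9\phi$. Thus, with probability at least $1-9k\phi-\delta/128\ge1-\delta/8$, the event $\mathcal G$ holds and every home bin survives.

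**Step 4: the list shrinks.** On this event, in every round,
$$
\|Q\mu\|\le\varepsilon_0+\sum_i|a_i|\,\|s_{j_i,t_i}-s_{I_i}\|\le\varepsilon_0+k\sqrt E. \tag{8}
$$
A loud bin has $\|(Q\mu)_J\|\ge\theta$. By (2), each round has at most $Z=\Omega(\varepsilon_0+k\sqrt E)^2/\theta^2$ loud bins.

Again by (2), each loud bin adds at most $\Omega$ to $\sum_I\chi(I)$. The number of bins whose exposure ever exceeds $\gamma$ is therefore at most
$$
F=\Omega LZ/\gamma\le\tfrac12p^2L^3\Lambda(\varepsilon_0^2/\nu^2+k^2\Lambda).
$$
At most $(d+|\mathcal C|)/4$ bins have leverage above $4\Omega$. Each round thus replaces $|\mathcal C|$ by at most $(d+|\mathcal C|)/4+F$. After $L$ rounds,
$$
|\mathcal C|\le2np\,4^{-L}+d/3+4F/3,
$$
which implies the stated bound. ∎

### A.2 Proof of Theorem 2

Make two copies of $y$. Raise the noise level of the first to $\nu=2A\sigma$ and run Algorithm 1. Since $\Lambda=O(kpL^3/\delta)$, Proposition 1 applies.

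Regress the second copy on $U_0+\operatorname{span}\{s_I:I\in\mathcal C\}$. As in (8), the squared bias is at most $2\varepsilon_0^2+2k^2E$. The second copy's noise is independent of $\mathcal C$, and a chi-squared variable with $D$ degrees of freedom exceeds $2D+3L$ with probability at most $e^{-L}$. Outside that event, the noise contributes at most $2\sigma^2(2d+2|\mathcal C|+3L)$. Substituting the bound on $|\mathcal C|$ proves the theorem.

The procedure uses $L+1$ projections and polynomially many inner products. ∎

## Appendix B. Knot Selection

### B.1 Proof of Proposition 2

Scan the ambiguous ranks in $(\ell,n-\ell]$ from left to right. Choose among them $\tau_1,\dots,\tau_N$, at mutual distance at least $2\ell$, so that the intervals $[\tau_a,\tau_a+2\ell)$ cover them all. Let $(c_a,\tau_a')$ witness the ambiguity of $\tau_a$.

The vectors
$$
h_a=\big(1_{[\tau_a,\tau_a+\ell)}-1_{[\tau_a-\ell,\tau_a)}\big)/\sqrt{2\ell}
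$$
are orthonormal. They satisfy $\langle h_a,s_{\tau_a}\rangle=\sqrt{\ell/2}$, and $\langle h_a,s_t\rangle=0$ whenever $|t-\tau_a|\ge\ell$.

Draw an arc from $a$ to $b$ if $|\tau'_a-\tau_b|<\ell$. This graph has no loops and has out-degree at most one. Every subgraph therefore has a vertex of degree at most two, so the graph is 3-colorable. Let $S$ be an independent set with $|S|\ge N/3$.

The map $\Phi v=(\langle h_b,v\rangle)_{b\in S}$ is a contraction. For $a\in S$, it sends $(s_{\tau_a}-c_as_{\tau'_a})/\sqrt{\ell/2}$ to the coordinate vector $e_a$. Hence $\operatorname{dist}(e_a,\Phi U)^2\le1/2$.

The projection onto $\Phi U$ thus has diagonal entries at least $1/2$ and trace at most $D$. It follows that $|S|\le2D$ and $N\le6D$. The number of ambiguous ranks is at most $2\ell+12D\ell\le14D\ell$. ∎

### B.2 Proof of Theorem 1

The running time and the number of knots are clear from the algorithm, since there are fewer than $2np$ cells.

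**Step 1: decoupling the list from the knots.** Let $I_i'\subset I_i$ be the bin of length $|I_i|/\rho$ that contains $t_i$. Let $\mu'$ be obtained from $\mu$ by moving each $t_i$ to the first rank of $I_i'$.

Consider the experiment in which Algorithm 1 receives a draw from $N(\mu',\nu^2\mathrm{Id})$, while the other two copies keep mean $\mu$. Its total variation distance from the real experiment is at most
$$
\max\frac{\|\mu-\mu'\|}{2\nu}\le\frac k2\sqrt{\Lambda/\rho}\le\delta/20.
$$
We analyze this modified experiment and add $\delta/20$ at the end.

By Proposition 1, the list contains every $I_i$ and has size at most $M$, except with probability $\delta/8+\delta/20$. Also, $I_i'\subseteq W_i$ for all $i$, except with probability $2k/\rho\le\delta/50$. Condition on bins $I_i'$ and a list with these properties. The cells and $Q$ are now fixed, $\dim U\le2MR$, and the $t_i$ are independent and uniform on $I_i'$.

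Let $\beta_i=|I_i|/R$ be the length of the cells of $I_i$. Then $K\Theta^2\le a_i^2\beta_i<E'$. In particular, $\beta_i/K$ is a positive integer. Put $x_i=(j_i,t_i)$ and $u_i=a_iQs_{x_i}$. Then $Q\mu=\sum_iu_i$ and $\|u_i\|^2\le E'$.

**Step 2: the true knots are unambiguous.** Let $\ell_i=\lceil144\zeta^2/a_i^2\rceil$. Since $a_i^2\ell_i\le\Theta^2$, we have $\ell_i\le\beta_i/K$.

Apply Proposition 2 with $\ell=\ell_i$ and with $\ell=4\beta_i/K$. In each case, $t_i$ is ambiguous with probability at most
$$
\frac{14\cdot2MR\cdot4\beta_i/K}{R\beta_i/\rho}=\frac{112M\rho}K.
$$
Except with probability $\delta/20$, none of these $2k$ events occurs. Taking $c=0$ in the second case gives $\|Qs_{x_i}\|^2>\beta_i/K$. So $x_i$ is admissible and $\|u_i\|\ge\Theta$.

**Step 3: no admissible step sees two jumps.** Divide each cell $B$ into $\min(q,|B|)$ equal intervals. Let $\Pi_B$ project onto the span of their indicators. Say that jump $i$ *touches* $B$ if $\|\Pi_Bu_i\|^2>E'/q$. By (2), each jump touches at most $\Omega q$ cells.

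Now fix $B$. Let $B'$ be the cell of $I_i$ that contains $t_i$, and let $D_{B'}$ project onto its rows. The vector $u_i$ is the image under $Q$ of a vector supported on $B'$ with squared norm at most $E'$. Hence
$$
\|\Pi_Bu_i\|^2\le E'\,\|\Pi_BQD_{B'}\|_F^2.
$$
These squared Frobenius norms sum to at most $q$ over the cells $B'$ of $I_i$, so at most $q^2$ of them exceed $1/q$. Thus jump $i$ touches $B$ with probability at most $q^2\rho/R$. By independence of the knots, some cell is touched by two jumps with probability at most $k^2\Omega q^3\rho/R\le\delta/20$. Suppose that this does not happen.

Let $x$ be admissible through a cell $B$ that jump $i$ does not touch. Then $Qs_x=-Q1_G$ for an initial segment $G$ of $B$, and $\|1_G-\Pi_B1_G\|^2\le|B|/q$. It follows that $|\langle1_G,u_i\rangle|\le2\sqrt{|B|E'/q}$, and so
$$
|\langle v_x,u_i\rangle|\le\eta:=2\sqrt{KE'/q}. \tag{9}
$$
Thus each admissible $x$ can be assigned an *owner* among the jumps so that (9) holds for all other jumps. By the choice of $q$, we have $k\eta\sqrt{E'}\le\zeta^2/2$, and hence $k\eta\le\zeta$. Since $\|u_i\|\ge\Theta$, the owner of $x_i$ is $i$.

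Let $z\sim N(0,3\sigma^2\mathrm{Id})$ be the noise in the second copy. Except with probability $4(np)^2e^{-2L}\le\delta/100$,
$$
|\langle v_x\pm v_{x'},z\rangle|\le\zeta\|v_x\pm v_{x'}\|
$$
for all admissible $x,x'$. In particular,
$$
|c_x-\langle v_x,u_i\rangle|\le2\zeta\qquad\text{when } i \text{ owns } x. \tag{10}
$$

**Step 4: greedy selection finds every jump.** We show by induction that the $k$ picks have distinct owners, and that a pick $\hat x$ with owner $i$ satisfies
$$
\|c_{\hat x}v_{\hat x}-u_i\|\le5\zeta. \tag{11}
$$
Assume this for the picks made so far, fewer than $k$ in number.

If jump $i'$ owns none of them, then $x_{i'}$ is still active, by (9), (11) and $\eta+5\zeta<\Theta/2$. So the next pick $\hat x$ exists and has $|c_{\hat x}|\ge\Theta-2\zeta$. By (10), its owner $i$ satisfies $|\langle v_{\hat x},u_i\rangle|\ge\Theta-4\zeta$. If $i$ owned an earlier pick, that pick would have deactivated $\hat x$, by (11) and $\Theta-9\zeta\ge\Theta/2$. Hence $i$ is new, $x_i$ is active, and $|c_{\hat x}|\ge|c_{x_i}|$.

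Write $b=\|u_i\|$, $v=u_i/b$, $\hat v=\operatorname{sign}(c_{\hat x})v_{\hat x}$ and $\Delta=\|\hat v-v\|$. Then
$$
0\le\langle\hat v-v,\mu+z\rangle\le-b\Delta^2/2+2k\eta+\zeta\Delta.
$$
Multiplying by $2b$ and using $b\le\sqrt{E'}$ gives $(b\Delta)^2\le2\zeta(b\Delta)+2\zeta^2$. Therefore $b\Delta\le3\zeta$. Applying (10) to $\hat x$ and $x_i$ gives $\big||c_{\hat x}|-b\big|\le2\zeta$. These two bounds prove (11).

Let $\hat t_i$ be the knot selected on feature $j_i$ for this pick. Since $x_i$ was a candidate, one of the vectors $\pm v_{j_i,\hat t_i}$ lies within $\Delta$ of $\hat v$, and hence within $2\Delta$ of $v$. So for some $c$,
$$
\|Q(s_{j_i,t_i}-c\,s_{j_i,\hat t_i})\|^2\le36\zeta^2/a_i^2\le\ell_i/4.
$$
The rank $t_i$ is not $\ell_i$-ambiguous, so
$$
|\hat t_i-t_i|\le h_i:=\ell_i-1\le144\zeta^2/a_i^2.
$$
This proves (a).

**Step 5: prediction error.** Let $N_i$ be the set of rows whose rank in feature $j_i$ lies in $[t_i-h_i,t_i+h_i)$. The squared bias of the final regression is at most
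$$
\Big\|\sum_ia_i(s_{j_i,t_i}-s_{j_i,\hat t_i})\Big\|^2\le144k\zeta^2+\sum_{i\ne i'}|a_ia_{i'}|\,|N_i\cap N_{i'}|.
$$
Under the original law of the knots, $\mathbb E|N_i\cap N_{i'}|\le4h_ih_{i'}/\max(w_i,w_{i'})$. Since $a_i^2w_i\ge E$, the last sum has mean at most $4k^2(144\zeta^2)^2/E\le\delta\zeta^2/20$. It is therefore at most $\zeta^2$, except with probability $\delta/20$.

The third copy's noise is independent of the selected knots. It contributes at most $3\sigma^2(2kp+2+3L)$, except with probability $e^{-L}$. This proves (b). The failure probabilities in Steps 1–5 sum to less than $\delta$. ∎

## Appendix C. Lower Bounds

### C.1 Proof of Proposition 3

With identical features, the triangle inequality shows that $\hat\mu_\lambda$ is the univariate fused LASSO fit. Its optimality conditions have two standard consequences:

- Every interval $J$ satisfies $|\sum_J(y-\hat\mu_\lambda)|\le2\lambda$.
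- If $J\ne[n]$ is a maximal interval on which $\hat\mu_\lambda>1/2$, then $\sum_J(y-\hat\mu_\lambda)\ge\lambda$.

*Case $\lambda\le n^{1/3}$.* The ranks below $n/3$, where $\mu=0$, contain order $n^{1/3}$ disjoint intervals of length $b=\lceil16n^{2/3}\rceil$. With probability tending to one, at least a quarter of them have $|\sum y|\ge\sqrt b$. On each of these, $|\sum\hat\mu_\lambda|\ge\sqrt b/2$, so the squared error is at least $1/4$. The total is at least of order $n^{1/3}$.

*Case $\lambda>n^{1/3}$.* Put $\ell=t_2-t_1$, and suppose that the squared error is below $\ell/100$. Then $\hat\mu_\lambda>1/2$ at some rank in $[t_1,t_2)$. The maximal such interval $J$ around that rank has $|J|\le2\ell$.

With probability tending to one, the noise sum over every interval of length at most $2\ell$ is $O(\sqrt{\ell\log n})=o(n^{1/3})$. Thus $\sum_J(\mu-\hat\mu_\lambda)\ge\lambda/2$. The squared error is then at least $\lambda^2/(8\ell)\ge\ell/32$, a contradiction.

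Neither event depends on $\lambda$, so the bound holds for all $\lambda$ simultaneously. ∎

### C.2 Proof of Theorem 3

As in [14], we reduce from a covering problem. We use the following result of [23], in the form stated in [24]. Given subsets $S_1,\dots,S_q$ of a finite set and an integer $\kappa$, it is NP-hard to distinguish two cases:

- some $\kappa$ of the subsets partition the set;
- every cover uses at least $2\kappa$ subsets.

**Base design.** Use a feature $x_0\in\{0,\dots,2q\}$ and binary features $x_1,\dots,x_q$. Unspecified entries are zero. The rows are:

- for $0\le h\le q$, a row with $x_0=2h$ and target $0$;
- for $1\le h\le q$, a row with $x_0=2h-1$, $x_h=1$ and target $0$;
- for each element $u$, a row with $x_h=\mathbf 1\{u\in S_h\}$ for $1\le h\le q$ and target $1$.

Put $k=3\kappa$ and $p=q+1$. In the first case, the target equals $\sum_h(x_h-\mathbf 1\{x_0=2h-1\})$, summed over the partition. This is a sum of $k$ steps with heights $\pm1$.

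In the second case, consider any additive function $f_0(x_0)+\sum_hb_hx_h$ in which $f_0$ has at most $k$ jumps. Let $e$ be its largest absolute error on the base rows. Unless $f_0$ jumps on both sides of $2h-1$, the first two kinds of rows give $|b_h|\le2e$. There are at most $3\kappa/2$ exceptional indices $h$, so their subsets miss some element. That element's row gives $1\le2e+2qe$. Hence $e\ge1/(2q+2)$.

**Replication.** Take $T$ replicates of the base design, and let $\mu$ be the replicated target. In each feature, break ties first by replicate and then by base row.

A PCAM with at most $k$ knots per feature has at most $kp$ knots in total. So for all but $kp$ replicates, no knot separates two consecutive rows of that replicate. On such a replicate, each shape function depends only on the base value of its feature, and $f_0$ has at most $k$ jumps. In the second case, therefore, every such PCAM satisfies
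$$
\|\hat\mu-\mu\|^2\ge(T-kp)/(2q+2)^2.
$$
For $T$ a sufficiently large polynomial in the size of the instance, this exceeds $(kp)^bn^{1-\varepsilon}$.

The reduction knows $\mu$. It simulates $y$, runs the supposed algorithm within its time bound, and accepts if the output meets both the knot bound and the error bound. It accepts the first case with probability bounded away from zero and never accepts the second. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
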